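# The Exact Number of Quadratic Measurements for Sparse Covariance Sensing at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance matrix can be estimated from quadratic measurements at the oracle rate, the rate available when its support is known, if the measurements are numerous enough and the nonzero entries are large enough. We determine exactly how these two resources trade off. Suppose that a $d\times d$ covariance matrix has at most $s$ nonzero entries above the diagonal, each of magnitude at least $\theta$, and that the noise level is $\sigma$. For $d\ll s\ll d^2$ and every signal-to-noise ratio, the threshold for the oracle rate is**

$$m^*=s+\frac{2s\log\left(\binom d2/s\right)}{\log(1+4s\theta^2/\sigma^2)}.$$

**With $(1+\epsilon)m^*$ independent Gaussian sensing vectors, the oracle rate is attained without any eigenvalue assumption. With $(1-\epsilon)m^*$ measurements, every estimator misses it by an unbounded factor, under every non-adaptive design of the same power. Suitably coupled sensing vectors reach the threshold in polynomial time.**

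***Index Terms*—Covariance matrix sensing, quadratic measurements, oracle rate, sharp threshold, sparsity.**

## I. Introduction

Covariance matrices describe the dependence structure on which much of signal processing relies. When data arrive faster than they can be stored, this structure must be recovered from a sketch [2], [3]. In the quadratic model, the sketch of $\Sigma^*\in\mathbb R^{d\times d}$ is

$$y_i=a_i^\top\Sigma^*a_i+\eta_i,\qquad i=1,\dots,m, \tag{1}$$

with sensing vectors $a_i$ and noise $\eta_i$. Energy measurements in spectrum estimation and optical imaging have this form.

Suppose that $\Sigma^*$ has $s^*$ nonzero entries. Chen, Chi and Goldsmith [3] proved that $\ell_1$ minimization is stable when $m\gtrsim s^*\log(d^2/s^*)$. Wang and Zhao [1], whose work is closest to ours, analyzed a multistage relaxation of a non-convex penalty. Their contraction theorem gives the oracle rate $\sqrt{s^*/m}$ after order $\log\log d$ convex programs. It assumes a sparse eigenvalue condition, a well-conditioned $\Sigma^*$, and nonzero entries of size at least a multiple of $\sqrt{(\log d)/m}$. It does not determine how many measurements the oracle rate requires.

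More is known for sparse vectors. Feng and Zhang [4] obtained oracle rates under a restricted eigenvalue condition, and Ndaoud [5] found the sharp signal level under a restricted isometry condition. For $k$-sparse vectors in $\mathbb R^p$ and designs with independent Gaussian entries, support recovery has the threshold $2k\log(p/k)/\log(1+\mathrm{SNR})$. This was shown for fixed $k$ in [7], and for binary signals at large SNR in [8]. The guarantees for message passing require more measurements [9]. Price and Woodruff [10] obtained a related tradeoff for freely designed linear measurements, up to an iterated logarithm.

These results do not give the threshold in (1). The features $a_{ij}a_{ij'}$ are dependent, their linear combinations can be far from Gaussian, and the threshold can lie well below the sample size needed for a restricted isometry. We prove the following.

- Independent Gaussian sensing vectors attain the oracle rate just above $m^*$, and no design does so just below it (Theorems 5(a) and 6).
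- For every sensing distribution allowed in [1], two convex programs attain the oracle rate at the sharp signal level once $m\gtrsim d+s\log(d^2/s)$ (Theorem 5(b)).
- Coupled sensing vectors reach $m^*$ in polynomial time at every signal-to-noise ratio (Theorem 7).

The proofs use several existing ideas. Thresholding a back-projected residual on fresh data comes from [6], and we combine it with standard cross-fitting. Lemma 13 adapts the Gaussian codebook calculation of [11] by means of a weak regularity argument in the style of [12]. The converse is a channel capacity argument, as in [8], [10]. The coupled design draws on transform-based hashing [13], [14], a factorization of the normal law [15], Bloom filters [16], coded compressed sensing [17], and iterative residual reduction [10], [18].

## II. Problem Formulation

**Definition 1.** The class $\mathcal U(s,\theta)$ consists of the positive semidefinite $d\times d$ matrices with at most $s$ nonzero entries above the diagonal, each of magnitude at least $\theta$.

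The support pattern is arbitrary, and the entries have no upper bound. We write

$$p=\binom d2,\quad s^*=d+2s,\quad \mu=2\theta,\quad \Lambda=\log\frac ps,\quad R=\frac{s\mu^2}{\sigma^2},$$

$$\rho=\frac{2\Lambda}{\log(1+R)},\qquad m^*=s(1+\rho). \tag{2}$$

We identify a symmetric matrix $M$ with a vector $b$ indexed by the $d$ diagonal positions and the $p$ *pairs* $e=\{j,j'\}$, where $b_j=M_{jj}$ and $b_e=2M_{jj'}$. With $x_j(a)=a_j^2$ and $x_e(a)=a_ja_{j'}$,

$$Q_b(a):=a^\top Ma=\langle x(a),b\rangle,\qquad \|M\|_F\le\|b\|_2\le\sqrt2\|M\|_F. \tag{3}$$

Let $\beta$ represent $\Sigma^*$, and let $S$ be its set of nonzero pairs. Any $n$ of the measurements then read $y=X\beta+\eta$, where $X$ has rows $x(a_i)$. We write $\|b\|_0$ for the number of nonzero pair coordinates of $b$. The set $\mathcal B$ consists of all $b$ with $\|b\|_0\le s$ whose nonzero pair coordinates have magnitude at least $\mu$.

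## III. Optimization Algorithm

Rescale the data so that $\sigma=1$. Given weights $q_e\ge2$, our convex subproblem on $n$ measurements is

$$\min_b\ \frac1{2n}\|y-Xb\|_2^2+\frac{2A}{\sqrt n}\,\Omega(b),\qquad \Omega(b)=\sum_e\sqrt{q_e}\,|b_e|. \tag{4}$$

The sum runs over all coordinates, and $A$ is the constant of Lemma 10. The *weights of a set $D$* of pairs are $q_e=2$ on $D$ and on the diagonal, and $q_e=\Lambda$ elsewhere.

For screening we use the non-convex problem

$$\min_{b\in\mathcal B}\ \mathrm e^{\lambda\|b\|_0}\|y-Xb\|_2^2, \tag{5}$$

with $\lambda=0$ if $R>R_0$ and $\lambda=2\Lambda/n$ otherwise. A minimizer exists because $\mathcal B$ is a finite union of polyhedra on which $\|b\|_0$ is constant. The constants $R_0$ and $C_1$ are chosen in Appendix A.

**Algorithm 1: Cross-fitted screening and refitting.**

1. Put $J=\lceil20/\epsilon\rceil$. Form $J+2$ folds of $n_0=\lfloor m/(J+2)\rfloor$ measurements each.
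2. For each $f\le J$, solve (5) on the folds $\{1,\dots,J\}\setminus\{f\}$. Let $D_f$ be the set of nonzero pairs of the solution.
3. Solve (4) on fold $J+1$ with the weights of $D_f$. Call the solution $\tilde\beta^f$.
4. For every pair $e$, compute
$$z_e=\frac1J\sum_{f=1}^J\Big[\tilde\beta^f_e+\frac1{n_0}\sum_{i\in\text{fold }f}x_e(a_i)\big(y_i-Q_{\tilde\beta^f}(a_i)\big)\Big].$$
5. Let $D=\{e:|z_e|\ge(1+2\epsilon/15)\sqrt{2\Lambda/(Jn_0)}\}$. Return the solution of (4) on fold $J+2$ with the weights of $D$.

If $m\le C_1(d+s)$, we instead return the solution of (5) with $\lambda=0$ on all the data.

The *fast version* sets every $D_f=\emptyset$, so it solves only two convex programs. In either version, projecting onto the positive semidefinite cone and adding $\sigma m^{-1/2}I$ gives a positive definite estimate with the same rate.

## IV. Statistical Theories

### A. Assumptions

**Assumption 2.** *The $\eta_i$ are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of the sensing vectors.*

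**Assumption 3.** *The entries $a_{ij}$ are i.i.d. and sub-Gaussian, with mean $0$, variance $1$ and fourth moment greater than $1$.*

These are the distributional conditions of [1]. The converse covers a larger family of designs.

**Definition 4.** A joint law of $(a_1,\dots,a_m)$ is *admissible* if $\mathbb Ea_{ij}^2\le1$ and $\mathbb Ea_{ij}^2a_{ij'}^2\le1$ for all $i$ and all $j\ne j'$.

### B. Statistical Guarantees and Consequences

Fix $\epsilon\in(0,1/2]$. In the following statements, $C$ depends only on $\epsilon$ and, in Theorem 5(b), on the law of $a_{ij}$. The guarantee we seek is

$$\sup_{\Sigma^*\in\mathcal U(s,\theta)}\mathbb P\left(\|\widehat\Sigma-\Sigma^*\|_F>C\sigma\sqrt{\frac{s^*}m}\right)\le\epsilon. \tag{6}$$

**Theorem 5 (Independent sensing).** *Under Assumptions 2 and 3, there is a constant $C$ such that the following hold for $1\le s\le d^2/C$ and all $\theta,\sigma>0$.*

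*(a) If $a_{ij}\sim N(0,1)$ and $m\ge(1+\epsilon)m^*+Cd$, then Algorithm 1 satisfies (6).*

*(b) If $m\ge C(d+s\Lambda)$ and $\theta^2\ge(1+\epsilon)\sigma^2\Lambda/(2m)$, then the fast version satisfies (6).*

**Theorem 6 (Converse).** *Let the noise in Assumption 2 be $N(0,\sigma^2)$. There is a constant $C$ such that, if $1\le s\le d^2/C$ and $m\le(1-\epsilon)m^*$, every admissible design and every estimator satisfy*

$$\sup_{\Sigma^*\in\mathcal U(s,\theta)}\mathbb P\left(\|\widehat\Sigma-\Sigma^*\|_F^2\ge\frac{\epsilon}{120}\,\frac{\sigma^2s\Lambda}{m}\right)\ge\frac\epsilon3.$$

**Theorem 7 (Polynomial time at the threshold).** *Under Assumption 2, there is a constant $C$ such that, if $Cd\le s\le d^2/C$ and $m\ge(1+\epsilon)m^*$, then (6) holds for some estimator and some admissible design with uniformly sub-Gaussian entries. For fixed $\epsilon$, the estimator uses polynomially many arithmetic operations and one instance of (4).*

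The three theorems immediately give the threshold.

**Corollary 8.** *Let $s/d\to\infty$ and $s/d^2\to0$, with $\theta/\sigma$ varying arbitrarily. If $\liminf m/m^*>1$, the oracle rate is attainable at every fixed confidence level, both with independent Gaussian vectors and in polynomial time with coupled vectors. If $\limsup m/m^*<1$ and the noise is Gaussian, no admissible design attains it.*

For example, let $\theta/\sigma$ be fixed and $s\asymp d^\gamma$ with $1<\gamma<2$. Then

$$m^*=(4/\gamma-1+o(1))\,s.$$

Fewer than three measurements per correlated pair suffice, whereas the guarantee in [3] requires order $\log d$ per pair.

*Remark 9.* Theorem 5(b) removes Assumptions 6, 7 and 9 of [1], which concern sparse eigenvalues, Hessian smoothness and conditioning. It also reduces the number of convex programs from order $\log\log d$ to two. Its signal constant is optimal when $s\gtrsim d$ and $\Lambda\to\infty$, because $\theta^2\le(1-\epsilon)\sigma^2\Lambda/(2m)$ implies $m\le(1-\epsilon)m^*$. If $\Lambda$ is replaced by $\log p$ in the fast version and its hypotheses, the same proof applies, and neither $s$ nor $\theta$ needs to be known.

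## V. Conclusion and Discussion

The oracle rate costs one measurement for the value of each nonzero pair and $\rho$ measurements for its location. Below this budget, the worst-case error is larger by a factor of order at least $\sqrt\Lambda$.

The results have limitations. Theorem 5(a) uses exhaustive search, and we do not know whether independent sensing vectors allow polynomial time down to $m^*$. In Theorem 7, the degree of the polynomial grows as $\epsilon\to0$. Both estimators use $s$, $\theta$ and $\sigma$. The sharp constant remains open when $m^*$ is of order $d$.

## Appendix A: Proof of Statistical Theory

We first analyze the convex program, then the screening step, and then prove Theorems 5 and 6. Throughout, $\sigma=1$ and $2\le\Lambda\le2\log d$. Constants may change from line to line.

### A. Technical Lemmata

Put $\|b\|_Q=(\mathbb EQ_b^2)^{1/2}$. Under Assumption 3, the pair features are orthonormal and are orthogonal to the diagonal features. A variance calculation and the Hanson–Wright inequality give

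$$\|b\|_2\le C\|b\|_Q,\qquad \|Q_b\|_{L^q}\le C_q\|b\|_Q. \tag{7}$$

We also use the bound $\sum_{j\le k}\binom pj\le\mathrm e^{k\Lambda+s}$ for $0\le k\le s$.

**Lemma 10.** *Let $n\ge d$ and $2\le q_e\le4\log d$. Let $Z=n^{-1/2}\sum_i\zeta_ix(a_i)$, where the $\zeta_i$ are independent, sub-Gaussian with proxy $1$, and independent of the design. There are a constant $A$ and a random variable $Y\ge0$ such that*

$$\langle Z,b\rangle\le A\Omega(b)+Y\|b\|_2\ \text{ for all }b,\qquad \mathbb EY^2\le A^2\sum_e\mathrm e^{-q_e}.$$

*Proof:* Given the design, $Z_e$ has variance proxy $V_e=n^{-1}\sum_ix_e(a_i)^2$. For $2\le q\le4\log d$, the Marcinkiewicz–Zygmund inequality gives $\|V_e\|_{L^q}\le C+Cq^{5/2}/\sqrt n\le C$. Thus $\|Z_e\|_{L^q}\le\mathrm e^{-2}A\sqrt q$ for a suitable $A$, and

$$\mathbb E(|Z_e|-A\sqrt q)_+^2\le(A\sqrt q)^{2-q}\,\mathbb E|Z_e|^q\le A^2q\mathrm e^{-2q}\le A^2\mathrm e^{-q}.$$

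Take $Y^2=\sum_e(|Z_e|-A\sqrt{q_e})_+^2$. ∎

Let $\mathcal L_k$ be the supremum of $\|Xb\|_1/(n\|b\|_Q)$ over nonzero $b$ with at most $k$ nonzero pairs outside $S$. Symmetrization, contraction, and Lemma 10 with the weights of $S$ give

$$\mathbb E\mathcal L_k\le1+C\sqrt{(d+s+k\Lambda)/n}. \tag{8}$$

**Lemma 11.** *Let $y=X(u+w)+\eta$, where $u,w$ are fixed and $w$ is supported on pairs. Let $2\le q_e\le4\log d$, and put*

$$\Gamma=d+\sum_{e:u_e\ne0}q_e+\sum_e\mathrm e^{-q_e}.$$

*For each $\kappa>0$ there is $C$ such that, if $n\ge C\Gamma$, then with probability at least $1-\kappa$ every solution of (4) satisfies*

$$\|\hat b-u-w\|_Q\le C\big(\sqrt{\Gamma/n}+\|w\|_2+\|w\|_2^2\big).$$

*Proof:* We use Mendelson's small-ball inequality [19, Prop. 5.1]. For any set $E$ and any $\xi,t>0$, with probability at least $1-\mathrm e^{-t^2/2}$,

$$\inf_{b\in E}\|Xb\|_2\ge\xi\sqrt n\inf_{b\in E}\mathbb P(|Q_b|\ge2\xi)-2\,\mathbb E\sup_{b\in E}\langle Z,b\rangle-\xi t,$$

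where $Z$ has Rademacher multipliers. Take $\xi=1/4$ and $E=\{b:\|b\|_Q=1,\ \Omega(b)\le c\sqrt n\}$. By (7) and the Paley–Zygmund inequality, the probability on the right is bounded below. By Lemma 10, the expectation is at most $Ac\sqrt n+C\sqrt\Gamma$. Choosing $c$ small gives, with probability at least $1-\kappa/2$,

$$\|b\|_Q\le C\big(\|Xb\|_2+\Omega(b)\big)/\sqrt n\quad\text{for all }b. \tag{9}$$

Now apply Lemma 10 with $\zeta=\eta$. With probability at least $1-\kappa/2$, Markov's inequality gives $Y\le C\sqrt\Gamma$ and $\|Xw\|_2\le C\sqrt n\|w\|_2$. For $\Delta=\hat b-u$, we have $\Omega(u)-\Omega(\hat b)\le2\sqrt\Gamma\|\Delta\|_2-\Omega(\Delta)$. Comparing the objective at $\hat b$ and at $u$ therefore yields

$$\frac{\|X\Delta\|_2^2}{4n}+\frac{A\Omega(\Delta)}{\sqrt n}\le C\|w\|_2^2+C\sqrt{\frac\Gamma n}\,\|\Delta\|_Q.$$

Substitute this into (9), and absorb the terms containing $\|\Delta\|_Q$ using $n\ge C\Gamma$. ∎

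For $u=\beta$, $w=0$ and the weights of a set $D$,

$$\Gamma\le4d+3s+|D|+\Lambda|S\setminus D|. \tag{10}$$

### B. Analysis of the Screening Step

In this subsection the sensing vectors are standard Gaussian. A quadratic form has poor small-ball behavior only when it is close to rank two. The first lemma shows that there are too few such forms to affect the threshold.

**Lemma 12.** *Given $\epsilon,\kappa,c_0>0$, there are $C$ and $M$ with the following property. If $n\ge\max\{(1+\epsilon)m^*,Cd\}$, then with probability at least $1-\kappa$, every $b\in\mathcal B$ with $\|X(b-\beta)\|_1\le c_0n$ satisfies $\|b-\beta\|_Q\le M$.*

*Proof:* Put $\delta=\epsilon/(1+\epsilon)$, so that $m^*\le(1-\delta)n$. By concavity of the logarithm,

$$\Lambda\min\{s,x/\mu^2\}\le\tfrac12s\rho\log(1+x)\qquad(x\ge0). \tag{11}$$

Let $\nu_1,\nu_2,\dots$ be the eigenvalues of the matrix of $b-\beta$, in order of decreasing magnitude. Put $t(b)^2=\sum_{j\ge3}\nu_j^2$. For powers of two $r>M\ge2$ and $1\le\tau\le r$, define

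$$\mathcal B_{r,\tau}=\{b\in\mathcal B:\ r/2<\|b-\beta\|_Q\le r,\ \ \tau/2<\max(1,t(b))\le\tau\}.$$

*One point.* Each residue class of indices modulo $3$ contributes at least $t(b)^2/3$ to $\sum_j\nu_j^2$. Hence the characteristic function of $Q_{b-\beta}$ at $\omega$ has modulus

$$\prod_j(1+4\omega^2\nu_j^2)^{-1/4}\le\big(1+4\omega^2t(b)^2/3\big)^{-3/4}.$$

By Fourier inversion, the density is at most $C/t(b)$. The Carbery–Wright inequality [20] also gives $\mathbb P(|Q_{b-\beta}|\le x)\le C(x/\|b-\beta\|_Q)^{1/2}$. Thus $\mathbb E\mathrm e^{-|Q_{b-\beta}|}\le C\min(\tau^{-1},r^{-1/2})$ on $\mathcal B_{r,\tau}$. Markov's inequality gives

$$\mathbb P\big(\|X(b-\beta)\|_1\le(c_0+1)n\big)\le\big(C\tau^{-(1-\delta)}r^{-\delta/2}\big)^n. \tag{12}$$

*A net.* The symmetric matrices of rank at most two and Frobenius norm at most $r$ can be covered by $r^{Cd}$ unit Frobenius balls. Group the members of $\mathcal B_{r,\tau}$ by the ball containing the leading rank-two part of $b-\beta$. Within a group, the pair coordinates have Euclidean diameter at most $6\tau$.

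Each member of a group therefore has at most $\min(s,36\tau^2/\mu^2)$ nonzero pairs outside the support of a fixed representative. By (11), the group contains at most $\exp\big(2s+\frac12s\rho\log(1+36\tau^2)\big)$ pair supports. For each support, a volume bound gives an $r^{-\delta/8}$-net in $\|\cdot\|_Q$ with at most $(C\tau r^{\delta/8})^s(Cr^2)^d$ points, chosen within $\mathcal B_{r,\tau}$. The logarithm of the total number of net points is at most

$$m^*\log\tau+Cn+(\delta n/8+Cd)\log r.$$

If $n/d$ is large enough, the event in (12) occurs at some net point with probability at most $(Cr^{-\delta/4})^n$.

*All points.* A member of $\mathcal B_{r,\tau}$ has at most $k=\min(s,r^2/\mu^2)$ nonzero pairs outside $S$. So does its difference from its net point. By (8) and (11), $\mathcal L_k\le r^{\delta/8}$ except with probability $Cr^{-\delta/8}\sqrt{\log r}$. On that event, passing to the net point changes $\|X(b-\beta)\|_1$ by at most $n$.

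The failure probabilities, summed over $\tau$ and $r>M$, are at most $\kappa$ when $M$ is large. ∎

The next lemma bounds, with the sharp constant, how much false pairs can reduce the residual. Write $\sigma_0^2=\mathbb E\eta_1^2\le1$.

**Lemma 13.** *Fix $M$, and consider a sequence of problems with $d+s=o(n)$ and $s\Lambda=O(n)$. Then*

$$\frac1n\|\eta+Xu-Xw\|_2^2\ge(\sigma_0^2+\|u\|_Q^2)\,\mathrm e^{-2k\Lambda/n}-o_{\mathbb P}(1).$$

*This holds uniformly over $k\le s$, all $u$ supported on $S$ and the diagonal, and all $w$ supported on at most $k$ pairs outside $S$, subject to $\|u\|_Q,\|w\|_2\le M$.*

*Proof:* Fix $\zeta>0$. We will choose a large constant $T$, and then small constants $\gamma$ and $\zeta'$. First restrict $u$ to a $\zeta'$-net of its ball, and the entries of $w$ to $(\zeta'/\sqrt s)\mathbb Z$. For each $k$, this leaves at most $\mathrm e^{k\Lambda+O(d+s)}$ choices of $(u,w)$.

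*Step 1: Removing the structured part of $w$.* Let $\mathcal N$ be a $1/4$-net of the unit sphere in $\mathbb R^d$ with $|\mathcal N|\le9^d$. If the matrix of $w$ has operator norm above $4\gamma$, then $|\langle x(v),w\rangle|>2\gamma$ for some $v\in\mathcal N$. The set

$$E(v)=\{\text{pairs }e:|x_e(v)|\ge\gamma/(M\sqrt s)\}$$

has at most $sM^2/\gamma^2$ elements, because $\|x(v)\|_2\le1$. Its complement contributes at most $\gamma$ to the inner product, because $\|w\|_1\le M\sqrt s$. Hence $\|w_{E(v)}\|_2>\gamma$.

Delete these coordinates and repeat. After at most $M^2/\gamma^2$ steps, we obtain a set $E$ such that $w'=w-w_E$ has operator norm at most $4\gamma$. There are $\mathrm e^{O(d)}$ possible sets $E$, each of size $O(s)$. Therefore $u'=u-w_E$ ranges over only $\mathrm e^{O(d+s)}$ vectors. The supports of $u'$ and $w'$ are disjoint.

*Step 2: Approximate independence.* For a symmetric matrix $U$,

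$$\mathbb E\mathrm e^{\mathrm i a^\top Ua}=\exp\big(\mathrm i\operatorname{tr}U-\|U\|_F^2+\operatorname{tr}\varphi(U)\big),$$

where $\varphi(x)=-\frac12\log(1-2\mathrm ix)-\mathrm ix+x^2$ satisfies $|\varphi'(x)|\le4x^2$. Differentiating along a segment gives

$$|\operatorname{tr}\varphi(U+W)-\operatorname{tr}\varphi(U)|\le4\|W\|_{\rm op}(\|U\|_F+\|W\|_F)^2.$$

Apply this to fixed multiples of the matrices of $u'$ and $w'$, for which $\operatorname{tr}W=\operatorname{tr}(UW)=0$. As $\gamma\to0$, the difference between the characteristic functions of

$$(Q_{u'},Q_{w'})\quad\text{and}\quad(Q_{u'},\|w'\|_2\,g)$$

tends to zero, where $g$ is an independent standard normal variable. These laws have bounded second moments. By tightness and Lévy's continuity theorem, their bounded Lipschitz distance tends to zero, uniformly in $d$, $u'$ and $w'$.

*Step 3: An exponential bound.* Put $V=\sigma_0^2+\|u\|_Q^2$. We may assume $V\ge\zeta$, since otherwise the claim holds up to $\zeta$. Define

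$$\ell=\mathrm e^{2k\Lambda/n}/V,\qquad \psi=1+\ell\|w'\|_2^2,\qquad \chi_T(x)=\min(x^2,T).$$

Both $\ell$ and $\psi$ lie in fixed compact subsets of $(0,\infty)$. With $Y_1=\eta+Q_{u'}$ and $Y_2=Q_{w'}$, consider the bounded Lipschitz function

$$F=\exp\Big(-\frac\ell2\chi_{2T}(Y_1-Y_2)+\frac{\ell}{2\psi}\chi_T(Y_1)\Big).$$

If $Y_2$ is replaced by $\|w'\|_2g$, Gaussian integration bounds its expectation by $\psi^{-1/2}+\mathrm e^{-\ell T/2}$. For large $T$ and then small $\gamma$, Step 2 thus gives $\log\mathbb EF\le-\frac12\log\psi+\zeta$.

Let $\bar D$ and $\bar V$ be the sample means of $\chi_{2T}(Y_1-Y_2)$ and $\chi_T(Y_1)$. Apply Markov's inequality to the product of the $n$ copies of $F$, and take a union bound. With probability $1-o(1)$, for all $k$ and all net points,

$$\ell\bar D\ge\ell\bar V/\psi+\log\psi-2k\Lambda/n-4\zeta. \tag{13}$$

Since $\mathbb EY_1^2\ge V$ and $\mathbb EY_1^4$ is bounded, we have $\mathbb E\chi_T(Y_1)\ge V-\zeta$ for large $T$. There are only $\mathrm e^{o(n)}$ vectors $u'$. Hoeffding's inequality therefore gives $\bar V\ge V-2\zeta$ for all of them, with probability $1-o(1)$.

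Now use $2k\Lambda/n=\log(\ell V)$ and $x-\log x\ge1$ with $x=\ell V/\psi$. Inequality (13) gives

$$\bar D\ge1/\ell-4\zeta/\ell-2\zeta\ge V\mathrm e^{-2k\Lambda/n}-(6+4M^2)\zeta.$$

*Step 4: Removing the net.* Move $u$ to its net point and round $w$ toward zero. This changes $\bar D$ by at most $4\sqrt{2T}\mathcal L_s\zeta'$, and $V$ by at most $2M\zeta'$. By (8), for small $\zeta'$ both changes are at most $\zeta$ with probability at least $1-\zeta$. The untruncated sample mean is at least $\bar D$, and $\zeta$ was arbitrary. ∎

**Lemma 14.** *Given $\epsilon,\kappa>0$, there are $R_0$ and $C$ with the following property. If $s\le d^2/C$ and $n\ge\max\{(1+\epsilon)m^*,Cd\}$, then the pair support $D$ of a solution $\hat b$ of (5) satisfies $\Lambda|S\setminus D|\le\kappa n$ with probability at least $1-\kappa$.*

*Proof:* We work on the event $\|\eta\|_2\le2\sqrt n$, whose probability tends to one.

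If $R>R_0$, minimality gives $\|X(\hat b-\beta)\|_1\le4n$. Lemma 12 gives $\|\hat b-\beta\|_Q\le M$, with $M$ independent of $R_0$. For large $R_0$,

$$\Lambda|S\setminus D|\le\frac{\Lambda M^2}{\mu^2}\le\frac{M^2\log(1+R)}{2R}\,n\le\kappa n.$$

Now fix $R_0$ and let $R\le R_0$. It suffices to consider sequences with $\Lambda\to\infty$ and $d/n\to0$. These satisfy the hypotheses of Lemma 13, and $\lambda s\le\log(1+R)/(1+\epsilon)$.

Put $k=|D\setminus S|$ and $k'=|S\setminus D|$. Minimality gives

$$\mathrm e^{\lambda k}\|y-X\hat b\|_2^2\le\mathrm e^{\lambda k'}\|\eta\|_2^2. \tag{14}$$

Lemma 12, with $c_0=4\sqrt{1+R_0}$, shows that $\|\hat b-\beta\|_Q$ is bounded in probability. Write $\beta-\hat b=u-w$ as in Lemma 13. The two parts are orthogonal, so that lemma applies. With (14) and $\|\eta\|_2^2/n=\sigma_0^2+o_{\mathbb P}(1)$, it yields

$$\frac{k'R}s\le\|u\|_Q^2\le\mathrm e^{\lambda k'}-1+o_{\mathbb P}(1)\le\frac{k'R}{(1+\epsilon)s}+o_{\mathbb P}(1).$$

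The last step uses $(1+R)^x\le1+xR$ for $0\le x\le1$. Hence $\Lambda k'/n\le k'R/(2s)=o_{\mathbb P}(1)$. ∎

### C. Proof of Theorem 5

*Proof:* In case (a), suppose first that $m\le C_1(d+s)$. Lemma 12 with $c_0=4$ bounds the error of constrained least squares by $M\le M\sqrt{C_1s^*/m}$. We may therefore assume $m>C_1(d+s)$, which also holds in case (b).

Put $n=Jn_0$, $\zeta=\epsilon/15$ and $t_0=\sqrt{2\Lambda/n}$. For large $m$, we have $(J-1)n_0\ge(1-\epsilon/5)m$. Since $m^*\ge2\Lambda/\mu^2$, both cases give $\mu\ge(1+3\zeta)t_0$.

*Pilots.* Fix $\kappa>0$. In case (a), Lemma 14 with $\epsilon/2$ gives $\Lambda|S\setminus D_f|\le\kappa m$ for all $f$, except with probability $J\kappa$. In case (b), this holds for $D_f=\emptyset$ once $C$ is large.

Now fix $\kappa_1>0$, and take $\kappa$ small and $C_1$ large. By Lemma 11 and (10), the errors $\Delta^f=\beta-\tilde\beta^f$ all satisfy $\|\Delta^f\|_Q\le\kappa_1$ with probability at least $1-\epsilon/2$.

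*Scores.* We have

$$z_e-\beta_e=\frac1n\sum_i\eta_ix_e(a_i)+\frac1J\sum_fr_{e,f},$$

$$r_{e,f}=\frac1{n_0}\sum_{i\in\text{fold }f}\big(x_e(a_i)Q_{\Delta^f}(a_i)-\Delta_e^f\big).$$

In these formulas, replace $\Delta^f$ by zero whenever $\|\Delta^f\|_Q>\kappa_1$. This changes nothing on the preceding event, and $\Delta^f$ remains independent of fold $f$. Given $\Delta^f$, the summands of $r_{e,f}$ are centered and have $L^{16}$ norm at most $C\kappa_1$, by (7).

Suppose that $Y_1,\dots,Y_N$ are i.i.d. and centered, with variance at most one, bounded $L^{16}$ norm and $N\ge d$. For large $d$,

$$\mathbb P\big(|\bar Y|\ge(1+\zeta)\sqrt{2\Lambda/N}\big)\le3\mathrm e^{-\Lambda}. \tag{15}$$

Indeed, truncation at $N^{1/4}$ changes the sample with probability $O(N^{-3})\le\mathrm e^{-\Lambda}$, and changes the mean by $O(N^{-15/4})$. Bernstein's inequality then gives (15), because $N^{-1/4}\sqrt\Lambda\to0$.

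Choose $\kappa_1$ so that $2C\kappa_1\sqrt J\le\zeta$. Apply (15) to the noise term and to each $r_{e,f}/(C\kappa_1)$. This gives

$$\mathbb E|D\setminus S|\le3(J+1)p\mathrm e^{-\Lambda}=3(J+1)s.$$

Also $\mathbb E(z_e-\beta_e)^2\le C/n$. A pair of $S$ is missed only if its score errs by at least $\zeta t_0$. Chebyshev's inequality therefore gives $\mathbb E|S\setminus D|\le Cs/\Lambda$.

*Refitting.* By Markov's inequality and (10), $\Gamma\le C(d+s)$ except with probability $\epsilon/4$. This constant does not depend on $C_1$. For large $C_1$, Lemma 11 applies on the last fold with failure probability $\epsilon/4$. Together with (3) and (7), it proves (6). ∎

### D. Proof of Theorem 6

*Proof:* We may symmetrize the estimator. Suppose first that $m<s$. Put independent $N(0,\tau^2)$ coefficients on $s$ fixed pairs, and set each diagonal entry to $\tau^2$. As $\tau\to\infty$, this matrix belongs to $\mathcal U(s,\theta)$ with probability tending to one. Given the design, some unit direction on these pairs is unobserved. The component in that direction is $N(0,\tau^2)$ and independent of the data. The error is thus unbounded in probability.

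Now let $m\ge s$, and put $H=\Lambda+\frac12\log(1+R)$. The hypothesis reads

$$\tfrac m2\log(1+R)\le(1-\epsilon)sH. \tag{16}$$

If $R<s\Lambda/m$, increase $\theta$ until equality holds. This shrinks the class and preserves (16), whose left side is then at most $s\Lambda/2$. We may therefore assume $mR/s\ge\max(\Lambda,R)$.

*Prior.* Take $s$ disjoint groups of $\lfloor p/s\rfloor$ pairs. Independently in each group, choose one pair uniformly. Give its coefficient a random sign and a magnitude uniform on $[\mu,(1+\epsilon/8)\mu]$. Fix a diagonal large enough to make every resulting matrix positive definite.

By admissibility, the random part of each noiseless measurement has second moment at most $(1+\epsilon/8)^2R$. The Gaussian capacity bound gives

$$I(\beta;y,X)\le(1+\epsilon/8)^2\,\tfrac m2\log(1+R)\le(1-2\epsilon/3)sH.$$

*Prior mass of a ball.* Fix $b$, and put $\ell=2(\Lambda+1+R)/\mu^2$. In a group $G$, let $e_0$ maximize $|b_e|$. If the chosen pair $e$ differs from $e_0$, then

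$$\|\beta_G-b_G\|_2^2\ge(|\beta_e|-|b_e|)^2+b_e^2\ge\mu^2/2.$$

The pair $e_0$ is chosen with probability at most $2\mathrm e^{-\Lambda}$, and its value has density at most $4/(\epsilon\mu)$. Hence

$$\mathbb E\mathrm e^{-\ell\|\beta_G-b_G\|_2^2}\le\mathrm e^{-\ell\mu^2/2}+\frac{8\mathrm e^{-\Lambda}}{\epsilon\mu}\sqrt{\frac\pi\ell}\le\frac{11}\epsilon\mathrm e^{-H}.$$

For $r^2=\epsilon s\Lambda/(60m)$, we have $\ell r^2\le\epsilon sH/10$. For large $\Lambda$, Markov's inequality gives

$$\mathbb P(\|\beta-b\|_2\le r)\le\mathrm e^{-(1-\epsilon/6)sH}.$$

Fano's inequality now yields

$$\mathbb P(\|\hat\beta-\beta\|_2\le r)\le\frac{(1-2\epsilon/3)sH+\log2}{(1-\epsilon/6)sH}\le1-\frac\epsilon3.$$

The theorem follows from (3). ∎

## Appendix B: The Polynomial-Time Construction

Fix a small $\delta>0$, and then a sufficiently small $\alpha\le4^{-1/\delta}$. In this appendix, $o(1)$ refers to $\min(s/d,d^2/s)\to\infty$, uniformly over $R\ge\delta$ and $\Sigma^*$. Constants in $O(\delta)$ are absolute. Other constants may depend on $\delta$ and $\alpha$.

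### A. Technical Lemmata

Let $\mathbb G$ be a binary vector space with $B$ elements. Draw $h(1),\dots,h(d)$ independently and uniformly from $\mathbb G$. The *bucket* of a pair $e=\{j,j'\}$ is $h(e)=h(j)+h(j')$.

For $g\in\mathbb R^d$, a *block* consists of the $B$ sensing vectors with entries

$$a_{\omega,j}=g_j(-1)^{\langle\omega,h(j)\rangle},\qquad\omega\in\mathbb G.$$

For $c\ne0$, orthogonality of characters gives

$$z(c):=\frac1B\sum_\omega(-1)^{\langle\omega,c\rangle}y_\omega=\sum_{e:h(e)=c}x_e(g)\beta_e+\xi(c). \tag{17}$$

The noise $\xi(c)$ has variance proxy $1/B$, and the diagonal does not appear.

Fix a pair $e$. The events $\{h(e')=h(e)\}$, for $e'\ne e$, have probability $1/B$ and are pairwise independent. This holds because the vectors $1_e+1_{e'}\in\mathbb F_2^d$ are distinct and nonzero.

**Lemma 15.** *Fix an integer $k\ge1$, let $R\ge\delta$, and put*

$$\lambda=\frac{(1-\delta)\log(1+R)}k,\qquad L=k+1+\left\lceil\frac{2(1+\delta)\log N}\lambda\right\rceil. \tag{18}$$

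*Observe $z=\Phi v+\xi$, where $\Phi$ is an $L\times N$ standard Gaussian matrix. The noise is independent of $\Phi$ and has independent sub-Gaussian entries with proxy $1$. Suppose that $v$ has support $T$ with $|T|\le k$, and that $v_j^2\ge R/k$ on $T$.*

*Let $P_I^\perp$ be the projection orthogonal to the columns in $I$. Choose $\widehat T$ to minimize $\mathrm e^{\lambda|I|}\|P_I^\perp z\|_2^2$ over $|I|\le k$, breaking ties first by smaller size and then at random. Then $\mathbb P(\widehat T\ne T)\to0$ as $N\to\infty$, uniformly in $R$, $v$ and the noise law.*

*Proof:* First consider false columns. Suppose that a nonzero residual lies in a space of dimension $n\ge L-k+1$. Adding an independent Gaussian column multiplies its squared norm by a variable $W\sim\mathrm{Beta}((n-1)/2,1/2)$, independent of the past. Moreover,

$$\mathbb EW^{-(L-k-1)/2}\le\mathbb EW^{-(n-2)/2}=\frac{\sqrt\pi\,\Gamma(n/2)}{\Gamma((n-1)/2)}\le2\sqrt L,$$

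where $\Gamma(\cdot)$ is the gamma function. A set $I$ with $j\ge1$ columns outside $T$ is therefore preferred to $I\cap T$ with probability at most $(2\sqrt LN^{-1-\delta})^j$. There are at most $2^kN^j$ such sets, and $L=O(\log N)$. Hence $\widehat T\subseteq T$ with probability tending to one.

Now fix $I\subsetneq T$, and put $i=|T\setminus I|$ and $\tau^2=\|v_{T\setminus I}\|_2^2\ge iR/k$. Then $P_I^\perp z=\xi'+\tau g$, where $\xi'=P_I^\perp\xi$. Given $\Phi_I$, the vector $g$ is standard Gaussian in dimension $n=L-|I|$ and independent of $\xi'$.

We have $\|P_T^\perp z\|_2\le\|\xi'\|_2$ and $\mathrm e^{\lambda i}\le(1+\tau^2)^{1-\delta}$. It thus suffices to show that, with probability tending to one,

$$\|\xi'+\tau g\|_2^2>(1+\tau^2)^{1-\delta}\|\xi'\|_2^2. \tag{19}$$

By passing to subsequences, we need only consider two cases.

- If $\tau\to\infty$, then (19) holds because $\|\xi'\|_2^2/n$ and $n/\|g\|_2^2$ are bounded in probability.
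- If $\tau$ is bounded, then $R$ is bounded and $L\to\infty$. The left side is $\|\xi'\|_2^2+\tau^2L+o_{\mathbb P}(L)$, while $\|\xi'\|_2^2\le L+o_{\mathbb P}(L)$. Since $\tau^2\ge\delta/k$, (19) holds again.

A union bound over the at most $2^k$ subsets $I$ completes the proof. ∎

We next make the design inside each bucket exactly Gaussian. By [15, Theorem 1], there is a symmetric law such that the product of two independent copies $G,G'$ is $N(0,1)$. Its absolute moments are the square roots of the Gaussian ones. It is therefore sub-Gaussian, with $\mathbb EG^2=1$ and $\mathbb EG^4=\sqrt3$.

Choose a power of two $B$ such that $t=s/B$ lies in $[2/(\delta^2\alpha),4/(\delta^2\alpha))$. Put $k=\lceil(1+\delta)t\rceil$. Let $N$ be a power of two with $N\to\infty$ and $2N\le B$. Let $\pi$ map $\mathbb G$ linearly onto a space with $2N$ elements.

A *pass* uses one hash $h$ and $L$ blocks, with $L$ as in (18) and

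$$g_j^{(l)}=c_NG^{(l)}_{\pi h(j)},\qquad c_N^4=\frac N{N+1}.$$

Here the $G_u^{(l)}$ are independent copies of $G$. The design is admissible, since for $j\ne j'$,

$$\mathbb Eg_j^2g_{j'}^2=c_N^4\left(1+\frac{\sqrt3-1}{2N}\right)\le1.$$

The *label* of a pair $\{j,j'\}$ is $\{\pi h(j),\pi h(j')\}$. In a bucket $c$ with $\pi c\ne0$, the possible labels are $N$ disjoint sets $\{u,u+\pi c\}$. The corresponding products $G_u^{(l)}G_{u+\pi c}^{(l)}$ thus form an $L\times N$ standard Gaussian matrix.

After multiplication by $\sqrt B$, (17) has the form in Lemma 15. The coefficient of a label is $c_N^2\sqrt B$ times the sum of the $\beta_e$ with that bucket and label. We run the decoder of Lemma 15 in every such bucket, and *flag* all pairs in the bucket whose label is returned.

Call $e\in S$ *resolved* if the following hold:

- $\pi h(e)\ne0$.
- Its bucket contains at most $k$ pairs of $S$, and their labels are distinct.
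- The decoder returns exactly those labels.

Let $\deg(e)$ count the other pairs of $S$ that meet $e$. Then $\deg(e)\le2d$ and $\sum_e\deg(e)\le2ds$.

**Lemma 16.** *For sufficiently large $\min(s/d,d^2/s)$, each $e\in S$ is resolved with probability at least $1-\alpha$. Each pair $e\notin S$ is flagged with probability at most $5k/N+\deg(e)/B$.*

*Proof:* Two disjoint pairs share both bucket and label with probability at most $1/(BN)$. For intersecting pairs, the probability is at most $1/B$. Thus $e$ shares both with another pair of $S$ with probability at most $t/N+\deg(e)/B$.

Let $e\in S$. By pairwise independence and Chebyshev's inequality, its bucket holds more than $k$ pairs of $S$ with probability at most $1/(\delta^2t)\le\alpha/2$. Two other pairs of $S$ fall in its bucket with equal labels with probability at most

$$\frac{6ds}{B^2}+\frac{s^2}{B^2N}=o(1).$$

The first term counts triples in which two pairs intersect, and the second counts disjoint triples. Also $\mathbb P(\pi h(e)=0)=1/(2N)$. Outside these events, Lemma 15 applies, since $c_N^4B\mu^2\ge R/k$ for $N\ge1/\delta$.

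Let $e\notin S$. Its bucket holds more than $N/2$ pairs of $S$ with probability at most $2t/N$. Suppose that it holds at most $N/2$, and that none has the label of $e$. Given $h$, the columns of the unused labels are exchangeable. The label of $e$ is therefore returned with probability at most $2k/N$. Adding the three bounds and using $t\le k$ proves the claim. ∎

The last lemma repairs a small number of errors of arbitrary size.

**Lemma 17.** *Let $\Delta=u+w$ be supported on pairs, with $\|u\|_0\le r$ and $\|w\|_2\le\tau$. Let $\tau\ge1$, let $B$ be any power of two with $1\le r\le B$, and let $H>40$ and the integer $L\ge1$ satisfy $(H/40)^L\ge p/r$.*

*From $L+1$ admissible blocks of size $B$ applied to $\Delta$, one can compute in polynomial time a vector $\widehat\Delta$ with $\|\widehat\Delta\|_0\le B$ such that $\Delta-\widehat\Delta=u'+w'$, where*

$$\mathbb E\|u'\|_0\le\frac{6r^2}B,\qquad\|w'\|_2\le7H\tau\sqrt{\frac{(L+1)B}r}.$$

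*Proof:* Use one hash. For $0\le l\le L$, draw the $g_j^{(l)}$ independently and uniformly from $[-1,-\frac12]\cup[\frac12,1]$. Write $x_{e,l}=x_e(g^{(l)})$, and let $z_l(c)$ be the statistic (17) of block $l$. Put $\gamma^2=2(L+1)\tau^2B/r^2$.

In each bucket $c\ne0$ with $|z_0(c)|\ge H\gamma$, look for a pair $e$ such that

$$|z_l(c)-z_0(c)x_{e,l}/x_{e,0}|\le5\gamma\qquad(1\le l\le L).$$

If such pairs exist, choose one and set $\widehat\Delta_e=z_0(c)/x_{e,0}$.

Call a nonzero bucket *noisy* if, in some block, the contribution of $w$ and the noise exceeds $\gamma$ in magnitude. The features of different pairs are uncorrelated. The expected number of noisy buckets is therefore at most $2(L+1)\tau^2/\gamma^2=r^2/B$.

Call $e'\ne e$ a *twin* of $e$ if $|x_{e,l}/x_{e,0}-x_{e',l}/x_{e',0}|\le10/H$ for all $l$. Choose $j\in e'\setminus e$, and condition on everything except $g_j^{(1)},\dots,g_j^{(L)}$. Each of these variables must lie in an interval of length at most $40/H$. Hence $e'$ is a twin with probability at most $(40/H)^L\le r/p$.

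Call a pair in $\operatorname{supp}u$ *bad* if it lies in bucket $0$, shares its bucket with another pair of $\operatorname{supp}u$, or has a twin in its bucket. The expected number of bad pairs is at most $2r^2/B$.

Let $u'$ be the restriction of $u-\widehat\Delta$ to the buckets that are noisy or contain a bad pair. Its support size is at most twice the total number of bad pairs and noisy buckets. This gives the first bound.

Any other bucket contains at most one pair of $\operatorname{supp}u$. If it contains none, it produces no output. If it contains one and $|z_0(c)|<H\gamma$, that coefficient has magnitude at most $4(H+1)\gamma$. Otherwise that pair is the only one to pass the test, and its error is at most $4\gamma$. Thus $\|w'\|_2\le\tau+4(H+1)\gamma\sqrt r$, which gives the second bound. ∎

### B. Proof of Theorem 7

*Proof:* It suffices to establish the following claim.

> For $R\ge\delta$, error $C/\sqrt{1+\rho}$ is attainable with $(1+O(\delta))m^*$ measurements and failure probability $O(\delta)+o(1)$.

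To see this, note that repeating each measurement $J$ times and averaging divides $\sigma^2$ by $J$. If $R<\delta$, take $J=\lceil\delta/R\rceil$. Then $JR\in[\delta,2\delta]$, and

$$m^*(R)\le Jm^*(JR)\le(1+3\delta)m^*(R).$$

The claim therefore extends to all $R$. For a larger budget $m$, repeat the whole design $J=\lfloor m/((1+\epsilon)m^*)\rfloor$ times. Run the estimator with $\sigma$ and $\theta$ both divided by $\sqrt J$. Taking $\delta$ to be a small multiple of $\epsilon$ gives (6).

*Measurement count.* We use $K$ independent passes. In each case below, $N$ is the smallest power of two satisfying the stated inequality:

$$\begin{aligned}
\rho>\sqrt\Lambda:&\quad K=\lceil\Lambda^{1/4}\rceil,&& N\ge\exp\frac{\Lambda}{(1-2\delta)K};\\
\rho\le\sqrt\Lambda:&\quad K=1,&& N\ge\frac{10kp}{\alpha s}.
\end{aligned}$$

In both cases $N\to\infty$, $N=O(p/s)=o(B)$ and $K\log N\le(1+3\delta)\Lambda$. By (18), the passes use

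$$KBL\le(1+O(\delta))\,s(K+\rho)\le(1+O(\delta))m^*$$

measurements. We add $n=\lceil\delta m^*\rceil$ independent Gaussian measurements for a final instance of (4).

*Case 1: $\rho>\sqrt\Lambda$.* Let $D$ consist of the pairs flagged in at least $K'=\lceil(1-\delta)K\rceil$ passes. By Lemma 16,

$$\mathbb E|S\setminus D|\le s2^K\alpha^{\delta K}\le s2^{-K}=o(s/\Lambda).$$

Since $K'\log N\ge(1+\delta)\Lambda$ and $K=o(\Lambda)$,

$$\mathbb E|D\setminus S|\le4^K\left[p\left(\frac{5k}N\right)^{K'}+s\left(\frac{2d}B\right)^{K'}\right]=o(s).$$

By (10), the weights of $D$ have $\Gamma\le5s$ with probability $1-o(1)$. Since $n/s\to\infty$, Lemma 11 gives error $C\sqrt{s/n}\le C/\sqrt{1+\rho}$.

*Case 2: $\rho\le\sqrt\Lambda$.* Let $D_0$ be the flagged set. In each bucket, fit the returned labels by least squares. Assign each flagged pair its label's fitted coefficient divided by $c_N^2\sqrt B$, and call the resulting vector $\hat\beta^0$.

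On the pairs, write $\beta-\hat\beta^0=u_0+w_0$, where $w_0$ is the restriction to the resolved pairs. By Lemma 16, the expected total number of unresolved pairs and false flags is at most $2\alpha s$. The inverse Wishart identity $\mathbb E\operatorname{tr}(\Phi_T^\top\Phi_T)^{-1}=|T|/(L-|T|-1)$ gives

$$\mathbb E\|w_0\|_2^2\le\frac{s}{c_N^4B(L-k-1)}\le\frac C{1+\rho}.$$

Put $r_0=2\alpha s/\delta$. With probability at least $1-2\delta$,

$$\|u_0\|_0\le r_0,\qquad|D_0|\le s+r_0,\qquad\|w_0\|_2\le C/\sqrt{1+\rho}. \tag{20}$$

Now apply Lemma 17 to the current residual in $I=\lceil\log_2\Lambda\rceil$ independent rounds. This is non-adaptive, because earlier estimates can be subtracted from (17) after measurement. In round $i=0,\dots,I-1$, use

$$r_i=8^{-i}r_0,\qquad H_i=40(1+R)^{2^{-i}/16},\qquad L_i=\lceil16\cdot2^i\rho\rceil.$$

Let $B_i$ be the smallest power of two that is at least $96\cdot2^ir_i/\delta$. Start with a constant $\tau_0\ge1$ that bounds $\|w_0\|_2$ in (20), and let $\tau_{i+1}$ be the bound supplied by Lemma 17.

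The lemma applies because $(H_i/40)^{L_i}\ge\mathrm e^{2\Lambda}\ge p/r_i$. Round $i$ leaves at most $r_{i+1}$ sparse errors, except with probability $48r_i/B_i\le\delta2^{-i-1}$. For small $\alpha$,

$$\sum_iB_i(L_i+1)\le\sum_i\frac{192r_0}{\delta4^i}(2+16\cdot2^i\rho)\le\delta m^*.$$

In the present case $\log(1+R)\ge2\sqrt\Lambda$, so

$$\tau_I\le(1+R)^{1/8}\exp\big(O(\log^2\Lambda)\big)\le R^{1/4}.$$

Let $D$ be the union of $D_0$ and all pairs output in these rounds. Then $|D|\le s+r_0+\sum_iB_i\le2s$. On $S\setminus D$, the final residual equals $\beta_e$. Hence

$$|S\setminus D|\le r_I+\tau_I^2/\mu^2\le s\Lambda^{-3}+sR^{-1/2}=o(s/\Lambda).$$

Finally, subtract $X\hat\beta^0$ from the Gaussian measurements and solve (4). Use weight $2$ on the diagonal, $q_0=\log(s/r_0)$ on $D$, and $2\Lambda$ elsewhere. In Lemma 11, take $w=w_0$, and let $u$ be $u_0$ plus the diagonal of $\beta$. Since $\operatorname{supp}u_0\subseteq S\cup D$,

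$$\Gamma\le r_0(q_0+2)+o(s).$$

As $\alpha\to0$, the ratio $r_0(q_0+2)/s$ tends to zero, while the constant of Lemma 11 depends only on $\delta$. Thus $n\ge C\Gamma$ for small $\alpha$. Adding $\hat\beta^0$ to the solution and using (20) gives error at most

$$C\big(\sqrt{s/n}+\|w_0\|_2+\|w_0\|_2^2\big)\le C/\sqrt{1+\rho}.$$

This proves the claim in both cases. Each bucket search examines at most $(N+1)^k$ sets, where $N\le s$ and $k$ depends only on $\epsilon$. All other steps before the final convex program are polynomial in $d$ and $m$. ∎
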